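# Smooth Curves from Rough Copulas: How Much Can a Pointwise Flow Smooth Its Base?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Copula models generate functional data by passing a latent base process through an increasing map at each time point. Smooth flow matching makes the output smooth by requiring both the base and the flow to be smooth. We ask whether the output can be smoother than the base, and show that it can be infinitely smoother. Every process with continuous paths of bounded variation can be given $C^\infty$ paths by an arbitrarily small pointwise change that leaves its copula intact. We characterize all continuous processes that can be smoothed in this way. For a stationary Gaussian base whose increments have regularly varying standard deviation $\sigma(h)$ of positive index, smoothing is possible exactly when $\int_0 \mathrm dh/\sigma(h)=\infty$. In the Matérn family, the best attainable Hölder exponent therefore equals $\nu$ for $\nu<1$ and jumps to infinity at $\nu=1$, where the base still has unbounded variation. Finally, any gain in Sobolev order over a stationary Gaussian base forces singular marginals and an infinite second moment of the Sobolev norm.

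*Keywords:* Copula process, Functional data, Pointwise flow, Polar set, Sample path regularity

## 1 Introduction

A copula process has the form $X(t)=g(t,Z(t))$, where $Z$ is a latent base and $g(t,\cdot)$ is increasing. The base carries the dependence and $g$ carries the marginals. Such models are used in engineering (Grigoriu, 1984), in machine learning (Wilson and Ghahramani, 2010; Rios, 2020), and for irregular time series (Klötergens et al., 2026). Since functional data are usually regarded as smooth curves, it matters how the smoothness of $X$ depends on the two ingredients.

Tan and Zhang (2025) construct $g$ as the endpoint of a pointwise flow. Their Theorem 2 shows that a smooth vector field carries a base with Sobolev paths to an output with Sobolev paths. Their method accordingly fits a smooth vector field and a smooth latent correlation. This raises the converse question: *can a pointwise flow produce curves that are smoother than its base?* Equivalently, which copulas belong to smooth random curves?

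Existing results suggest that no gain is possible. The regularity of a Gaussian process can be read from its covariance (Scheuerer, 2010; Henderson, 2024; Da Costa et al., 2023). A fixed nonlinearity cannot reduce the mean-square bandwidth of a stationary Gaussian input (Wise et al., 1977). These results do not cover the sample paths produced by a general time-dependent map, and we know of no earlier answer in that setting.

We find that the answer depends on a single threshold. Above it, the base can be made infinitely smooth. Below it, no choice of marginals gives even bounded variation. The intuitive negative answer is recovered once densities or moments are assumed. Table 1 summarizes the Matérn case.

**Table 1.** Path regularity attainable from a Matérn base of smoothness $\nu$.

| Maps allowed | $\nu<1$ | $\nu\ge1$ |
|---|---|---|
| All continuous increasing maps (Theorems 1 and 2) | Hölder exponent $\nu$; never bounded variation | $C^\infty$ |
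| Maps giving marginal densities (Theorem 3) | Not $\mathcal W^1$ | $\mathcal W^q$ exactly for $q<\nu$ |
| Maps giving $\mathbb E\lVert X\rVert^2_{\mathcal W^q}<\infty$ (Proposition 2) | None for $q\ge1$ | Exist exactly for $q<\nu$ |

The construction concentrates the increase of $g(t,\cdot)$ on compact sets that meet every vertical line but are almost surely missed by the graph of $Z$. For straight lines, such sets go back to Besicovitch (1939), and random versions appear in Peres and Solomyak (2002). To reach the sharp threshold we adapt the heavy-tailed evasion strategy of Adler et al. (2003) and Babichenko et al. (2014), with a first-entrance argument as in Benjamini et al. (1995). The impossibility result uses the local time condition of Berman (1969), applied along an arbitrary curve as in Antunović et al. (2011).

Section 2 characterizes the bases that can be smoothed. Section 3 finds the threshold for Gaussian copulas, and Section 4 gives conditions under which a smooth base is necessary. Section 5 concludes. All proofs are in the Appendix.

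## 2 Pointwise Transports of Copula Processes

Let $\mathcal S=[0,1]$. For an integer $q\ge1$, let $\mathcal W^q$ be the Sobolev space of functions on $\mathcal S$ with $q$ square-integrable derivatives. Write $\mathcal D_n$ for the closed dyadic subintervals of length $2^{-n}$. For a function $f$ and an interval $I$, let $\operatorname{osc}(f;I)$ and $\operatorname{TV}(f;I)$ be the oscillation and the total variation, and put
$$V_n(f)=\sum_{I\in\mathcal D_n}\operatorname{osc}(f;I)\le \operatorname{TV}(f;\mathcal S).$$
Every base $Z$ has continuous paths. We say that $Z$ *meets* $C\subset\mathcal S\times\mathbb R$ if its graph intersects $C$. The symbol $\lesssim$ hides constants that do not depend on the scale indices.

### 2.1 Transports and Screens

**Definition 1 (Transport).** A *transport* is a continuous function $g:\mathcal S\times\mathbb R\to\mathbb R$ that is strictly increasing in its second argument. Its *output* is $X(t)=g(t,Z(t))$.

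A transport preserves all finite-dimensional copulas. Joint continuity costs nothing when $Z$ has standard normal marginals. Indeed, suppose that $X(t)=g_t(Z(t))$ has a continuous version and each $g_t$ is continuous and strictly increasing. The marginals $F_t$ are then weakly continuous in $t$, so $g_t(z)=F_t^{-1}\circ\Phi(z)$ is continuous in $t$. Monotonicity gives joint continuity. Definition 1 thus covers every continuous Gaussian copula process with a continuous base, in the sense of Proposition 1 of Tan and Zhang (2025).

**Remark 1 (Relation to Pointwise Flows).** Every transport is the endpoint of the pointwise flow $\phi_{u,t}(z)=(1-u)z+u\,g(t,z)$. For $0<u<1$, the vector field of this flow is Lipschitz in space with constant at most $\max\{1/u,1/(1-u)\}$. Flows whose Lipschitz constant is bounded uniformly in $u$ form a smaller class, treated in Section 4.

**Definition 2 (Screen and Permeability).** A *screen* in an open interval $J\subset\mathbb R$ is a set $\bigcup_i I_i\times\{y_i\}$, where the $I_i$ are finitely many closed intervals with disjoint interiors covering $\mathcal S$, and $y_i\in J$. A base $Z$ is *permeable* if, for every $J$ and every $\eta>0$, some screen in $J$ is met by $Z$ with probability less than $\eta$.

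A screen blocks every vertical line, but a curve may cross the strip $\mathcal S\times J$ by passing between its segments.

### 2.2 Smoothing a Base

**Theorem 1 (Characterization of Smooth Copulas).** *For any process $Z$ with continuous paths, the following are equivalent.*

*(a) Some transport has an output with $C^\infty$ paths almost surely.*

*(b) Some transport has an output with paths of bounded variation almost surely.*

*(c) $Z$ is permeable.*

*If these hold, then for every transport $g_0$ and every $\varepsilon>0$, the transport $g$ in (a) can be chosen with $\sup_{\mathcal S\times\mathbb R}|g-g_0|\le\varepsilon$.*

No Gaussianity, stationarity or moment condition is needed. Bounded variation, each $\mathcal W^q$, and $C^\infty$ all determine the same class of copulas.

**Example 1 (Twice Differentiable Latent Correlation).** The consistency result of Tan and Zhang (2025, Theorem 5) assumes a Gaussian base with a $C^2$ correlation. Such a base has $\mathcal W^1$ paths, so (b) holds with $g(t,z)=z$. Every continuous process in that model is therefore within uniform distance $\varepsilon$ of a $C^\infty$ process with exactly the same copula. This holds even when the base has no second derivative.

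**Remark 2 (Where the Roughness Goes).** Two independent outputs cross exactly when their bases cross. The transport in our proof is a sum of terms, each locally independent of $z$ outside a compact set that $Z$ almost surely misses. Hence, when two independent outputs meet, all their derivatives agree. The crossings of the base survive as contacts of infinite order.

## 3 The Threshold for Gaussian Copulas

Permeability extends beyond bounded variation, as the following criterion shows.

**Proposition 1 (Moment Criterion for Permeability).** *Let $r_n>0$ satisfy $r_{n+1}/r_n\to1/2$ and $\sum_n2^{-n}/r_n=\infty$. Suppose that*
$$\mathbb E|Z(t+2^{-n})-Z(t)|^8\le r_n^8\qquad\text{for all }n\ge0\text{ and }t\in[0,1-2^{-n}].$$
*Then $Z$ is permeable.*

Now let $Z$ be a centered stationary Gaussian process with unit variance and correlation function $\rho$. Put
$$\sigma(h)=\{2-2\rho(h)\}^{1/2},\qquad e_n=\int_0^{2^{-n}}\frac{\mathrm dh}{\sigma(h)}.$$

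**Theorem 2 (Sharp Threshold).** *Suppose that $\sigma$ is regularly varying at zero with index $H>0$.*

*(a) If $\int_0\mathrm dh/\sigma(h)=\infty$, then every transport is a uniform limit of transports whose outputs have $C^\infty$ paths almost surely.*

*(b) If $\int_0\mathrm dh/\sigma(h)<\infty$, then for every transport there is $c>0$ such that its output satisfies*
$$\mathbb P\{V_n(X)\ge c/e_n\}\ge c\qquad\text{for all large }n.$$
*In particular, no output has bounded variation almost surely. If $H<1$, no output is almost surely Hölder continuous of an order exceeding $H$.*

When $H<1$, the base is itself Hölder continuous of every order below $H$. Gaussian marginals then already attain the best exponent.

**Example 2 (Matérn Bases).** For Matérn smoothness $\nu$, the function $\sigma(h)$ is asymptotic to a constant multiple of

- $h^\nu$ if $\nu<1$;
- $h\sqrt{\log(1/h)}$ if $\nu=1$;
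- $h$ if $\nu>1$.

The copula therefore has a $C^\infty$ realization if and only if $\nu\ge1$. At $\nu=1$, the base has unbounded variation and $\rho$ is not twice differentiable. Even bounded $C^\infty$ curves thus need not have a $C^2$ latent correlation. More finely, if $\sigma(h)\sim h\{\log(1/h)\}^a$, smoothing is possible exactly for $a\le1$.

**Remark 3 (Student-$t$ Copulas).** The threshold is unchanged for a base $RZ$, where $R>0$ is an independent random scale. In case (a), apply Proposition 1 conditionally on $R\le M$, with $M$ large. In case (b), a transport $g$ giving $RZ$ bounded variation would give $g(t,r_0Z(t))$ bounded variation for some fixed $r_0>0$, which is impossible.

## 4 When a Smooth Base Is Necessary

The gain in Theorem 2(a) is incompatible with marginal densities.

**Theorem 3 (Converse under Non-Singular Marginals).** *Let $Z$ be a centered stationary Gaussian process with unit variance, and let $X$ be the output of a transport. Suppose that $X\in\mathcal W^q$ almost surely. If the law of $X(t)$ is not singular with respect to Lebesgue measure for a set of $t$ of positive measure, then $\mathbb E\|Z\|^2_{\mathcal W^q}<\infty$.*

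The theorem requires neither moments of $X$ nor smoothness of the densities. Under a moment condition, stationarity can be dropped as well. The next statement follows by a first-chaos projection, in the spirit of Wise et al. (1977).

**Proposition 2 (Converse under a Second Moment).** *Let $Z$ be any centered Gaussian process with unit variance, and let $X$ be the output of a transport. If $\mathbb E\|X\|^2_{\mathcal W^q}<\infty$, then $\mathbb E\|Z\|^2_{\mathcal W^q}<\infty$.*

A flow with a uniformly Lipschitz vector field has a bi-Lipschitz endpoint, so its output has marginal densities. By Theorem 3, such a flow cannot raise the Sobolev order of a stationary Gaussian base. For these bases, the hypothesis of a smooth base in Theorem 2 of Tan and Zhang (2025) is therefore necessary. Within the full copula class that they define, it is not.

## 5 Discussions

Path smoothness restricts a copula much less than one might expect. Beyond bounded variation, additional derivatives of the curves impose no further restriction on it. They become informative about a Gaussian base once they are combined with densities or moment bounds. This distinction does not arise for Gaussian data, where an almost surely finite Sobolev norm has all moments. It should be kept in mind when a smoothness assumption on curves is used to justify smoothing the latent correlation.

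Three questions remain open here. Theorem 1 covers every continuous base, but we reduce permeability to an integral test only under regular variation. Theorem 3 uses stationarity, and we have not determined what remains true without both stationarity and moments. Finally, our screens use a one-dimensional time domain, and the answer for random fields may be different.

## A Theoretical Proofs

We use the following *thickening* fact. If a compact set $C$ is met with probability less than $\eta$, then so is some closed neighborhood of $C$. This holds because a compact graph that meets every neighborhood of $C$ meets $C$. Lemmas S1–S3 are proved in Section A.6.

### A.1 Proof of Theorem 1

Clearly (a) implies (b).

**(b) implies (c).** Let $X=g(\cdot,Z)$ have bounded variation. By Lemma S1, $X$ is permeable. Fix $J$ and $\eta$, and take $z_-<z_+$ in $J$. By uniform continuity, $\mathcal S$ splits into closed intervals $T_1,\dots,T_L$ for which
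$$J_l=\Big(\max_{t\in T_l}g(t,z_-),\ \min_{t\in T_l}g(t,z_+)\Big)$$
is a nonempty interval. Choose a screen in $J_l$ that $X$ meets with probability less than $\eta/L$, and restrict it to $T_l$.

Pull these segments back through $(t,z)\mapsto(t,g(t,z))$. The result is a finite union $C$ of graphs of continuous functions with values in $(z_-,z_+)$, over closed intervals covering $\mathcal S$. The base meets $C$ with probability less than $\eta$, and the same holds for a neighborhood of $C$. By uniform continuity, this neighborhood contains a screen in $J$.

**(c) implies (a), with the approximation.** Fix $g_0$ and $\varepsilon$. Choose an increasing sequence $(z_k)_{k\in\mathbb Z}$, unbounded in both directions, such that
$$g_0(t,z_{k+1})-g_0(t,z_k)\le\varepsilon/4\qquad\text{for all }t\text{ and }k.$$
The functions $g_0(\cdot,z_k)$ are continuous and strictly ordered. We can therefore choose $f_k\in C^\infty(\mathcal S)$ within $\varepsilon/4$ of $g_0(\cdot,z_k)$, with $f_k<f_{k+1}$.

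Let $S_k$ be the function given by Lemma S2 for $[z_k,z_{k+1}]$, and set
$$g_1(t,z)=f_0(t)+\sum_{k\in\mathbb Z}\{f_{k+1}(t)-f_k(t)\}\{S_k(t,z)-\mathbb I(k<0)\}.$$
For $z$ in a bounded set, only finitely many terms are nonzero. Hence $g_1$ is continuous and nondecreasing in $z$, and $g_1(\cdot,Z)\in C^\infty$ almost surely. For $z\in[z_k,z_{k+1}]$, the value $g_1(t,z)$ lies in $[f_k(t),f_{k+1}(t)]$. Thus $|g_1-g_0|\le\varepsilon/2$.

It remains to make the map strictly increasing. Enumerate the nondegenerate compact intervals with rational endpoints, and let $S^{(j)}$, $j\ge1$, be their functions from Lemma S2. Choose $0<\varepsilon_j\le2^{-j-1}\varepsilon$ so small that
$$\mathbb P\big\{\varepsilon_j\|S^{(j)}(\cdot,Z)\|_{C^j}>2^{-j}\big\}\le2^{-j}.$$
Put $g=g_1+\sum_j\varepsilon_jS^{(j)}$. This function is continuous and within $\varepsilon$ of $g_0$. It is strictly increasing in $z$, because some rational interval lies between any two points. By the Borel–Cantelli lemma, $\sum_j\varepsilon_jS^{(j)}(\cdot,Z)$ almost surely converges in every $C^k(\mathcal S)$. Hence $g(\cdot,Z)\in C^\infty$ almost surely. ∎

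### A.2 Proof of Proposition 1

Fix $J$. After an affine change of the vertical coordinate, we may assume that $[0,1)\subset J$. Multiplying all $r_n$ by a constant, we retain the moment bound and arrange $r_0\ge1$. Since $r_{n+1}/r_n\to1/2$,
$$r_n\lesssim r_{n+1},\qquad r_m\lesssim2^{-3(m-n)/4}r_n\quad(m\ge n).\tag{1}$$

**A random screen.** Fix $N$, and list $\mathcal D_N$ from left to right as $I_1,\dots,I_{2^N}$. Let $y_1,\dots,y_{2^N}$ be a random walk on $\mathbb R/\mathbb Z$, independent of $Z$, with uniform starting point and the step law of Lemma S3. Each $y_j$ is uniform. Identifying $\mathbb R/\mathbb Z$ with $[0,1)$ gives a random screen in $J$.

Fix a continuous path $z$. Let $\tau$ be the first $j$ such that $y_j\in z(I_j)$ modulo 1. Put $\pi_j=\mathbb P(\tau=j)$ and $\pi=\sum_j\pi_j$. The path meets the screen with probability at most $\pi$.

**An upper bound on the energy.** For $i\ne j$, define $m=m(i,j)\in\{0,\dots,N\}$ by $2^{N-m-1}<|i-j|\le2^{N-m}$. Put $m(j,j)=N$. Let $D_{ij}$ be the diameter of $z(I_i\cup I_j)$, and set
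$$k_{ij}=r_m^{-1}(1+D_{ij}/r_m)^{-3}.$$
Let $B$ be a short arc around a point of $z(I_j)$. On $\{\tau=i\}$, every point of $B$ is within $D_{ij}+|B|$ of $y_i$. The Markov property and Lemma S3 give
$$|B|=\mathbb P(y_j\in B)\ge\sum_{i<j}\mathbb P(\tau=i,\ y_j\in B)\gtrsim|B|\sum_{i<j}\frac{\pi_i}{r_m}\Big(1+\frac{D_{ij}+|B|}{r_m}\Big)^{-3}.$$
Letting $|B|\to0$ yields $\sum_{i<j}\pi_ik_{ij}\lesssim1$. Also $\pi_j\le D_{jj}$, so $\pi_jk_{jj}\le1$. Multiply these bounds by $\pi_j$, sum over $j$, and use symmetry to obtain
$$\sum_{i,j}\pi_i\pi_jk_{ij}\lesssim\pi.\tag{2}$$

**A lower bound on the energy.** For $A\in\mathcal D_n$, define
$$W_A=\sup_{l\ge n}\ 2^{-(l-n)/6}\max_{I\in\mathcal D_l,\ I\subset A}\Big\{1+\frac{\operatorname{osc}(z;I)}{r_l}\Big\},\qquad\theta_A=\frac1{r_nW_A^3}.$$
We show below that these suprema are finite for almost every path of $Z$.

Suppose that $A\supset I_i\cup I_j$, and let $m=m(i,j)$. Then $n\le m$. The convex hull of $I_i\cup I_j$ is covered by at most three intervals of $\mathcal D_m$ inside $A$. Hence
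$$1+D_{ij}/r_m\le3\cdot2^{(m-n)/6}W_A.$$
With (1), this gives $k_{ij}\gtrsim2^{(m-n)/4}\theta_A$. Summing a geometric series over the dyadic intervals containing $I_i\cup I_j$, we obtain
$$\sum_{A\supset I_i\cup I_j}\theta_A\lesssim k_{ij}.$$

Write $\pi(A)=\sum_{I_j\subset A}\pi_j$ and $Y_n=\sum_{A\in\mathcal D_n}\theta_A^{-1}$. By (2) and the Cauchy–Schwarz inequality,
$$\pi\gtrsim\sum_{n=0}^N\sum_{A\in\mathcal D_n}\theta_A\pi(A)^2\ge\pi^2\sum_{n=0}^NY_n^{-1}.$$
Put $a_n=2^{-n}/r_n$. A second application of Cauchy–Schwarz gives
$$\pi\lesssim\Big(\sum_{n=0}^NY_n^{-1}\Big)^{-1}\le\frac{\sum_{n=0}^Na_n^2Y_n}{\big(\sum_{n=0}^Na_n\big)^2}.\tag{3}$$

**Averaging over the base.** Now take $z=Z$. For $I\in\mathcal D_l$, dyadic chaining bounds $\operatorname{osc}(Z;I)$ by twice the sum, over $m\ge l$, of the largest absolute increment across an interval of $\mathcal D_m$ in $I$. By (1),
$$\|\operatorname{osc}(Z;I)\|_{L^8}\le2\sum_{m\ge l}2^{(m-l)/8}r_m\lesssim r_l.$$
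It follows that
$$\mathbb EW_A^8\lesssim\sum_{l\ge n}2^{l-n}2^{-8(l-n)/6}\lesssim1,\qquad\mathbb EY_n\lesssim2^nr_n=1/a_n.$$
By (3), $Z$ meets the random screen with probability $\lesssim(\sum_{n\le N}a_n)^{-1}$, which tends to zero. Fubini's theorem then supplies a deterministic screen. ∎

### A.3 Proof of Theorem 2

**(a)** Since $\sigma(2h)\le2\sigma(h)$, we have $H\le1$. Divergence of the integral forces $H=1$. Regular variation then gives
$$\sigma(2^{-n-1})/\sigma(2^{-n})\to1/2,\qquad\sum_n2^{-n}/\sigma(2^{-n})=\infty.$$
Proposition 1 applies with $r_n$ a constant multiple of $\sigma(2^{-n})$, after increasing finitely many terms if necessary. Theorem 1 completes the proof.

**(b)** Fix a transport $g$. Choose $T=[0,2^{-n_0}]$ so short that $0\le\rho(h)<1$ for $0<h\le2^{-n_0}$, and that
$$J=\Big(\max_{t\in T}g(t,-1),\ \min_{t\in T}g(t,1)\Big)$$
is a nonempty interval. For $x\in J$, the equation $g(t,\gamma_x(t))=x$ defines a continuous function $\gamma_x:T\to(-1,1)$. For $0<\delta\le1$ and an interval $I\subset T$, put
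$$L(I)=\delta^{-1}\int_I\mathbb I\{|Z(t)-\gamma_x(t)|\le\delta\}\,\mathrm dt.$$

All constants below are independent of $x$, $\delta$ and $n\ge n_0$. The normal density is bounded below on $[-2,2]$, so $\mathbb EL(T)\ge c_1>0$. The density of $(Z(t),Z(s))$ is at most
$$(2\pi)^{-1}\{1-\rho(t-s)^2\}^{-1/2}\lesssim1/\sigma(|t-s|).$$
Therefore
$$\mathbb EL(T)^2\lesssim1,\qquad\mathbb E\sum_{I\in\mathcal D_n,\ I\subset T}L(I)^2\lesssim e_n.$$

By the Paley–Zygmund inequality, $\mathbb P\{L(T)\ge c_1/2\}\ge p$ for some $p>0$. By Markov's inequality, $\sum_IL(I)^2\le Ce_n$ outside an event of probability $p/2$. On the intersection of these events, Cauchy–Schwarz shows that at least $c_2/e_n$ intervals have $L(I)>0$. On each of them, $\min_I|Z-\gamma_x|\le\delta$.

Let $\delta\downarrow0$. The number of intervals with $\min_I|Z-\gamma_x|\le\delta$ decreases to
$$M_n(x)=\#\{I\in\mathcal D_n:\ I\subset T,\ x\in X(I)\}.$$
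Hence $\mathbb P\{M_n(x)\ge c_2/e_n\}\ge p/2$ for every $x\in J$.

The measure of $\{x\in J:M_n(x)\ge c_2/e_n\}$ is at most $|J|$ and has mean at least $p|J|/2$. It is therefore at least $p|J|/4$ with probability at least $p/4$. Since $V_n(X)\ge\int_JM_n(x)\,\mathrm dx$, the displayed bound in the theorem follows.

Finally, $e_n\to0$, which excludes almost sure bounded variation. If $H<1$, then $e_n=2^{-n(1-H)+o(n)}$. An $\alpha$-Hölder function has $V_n=O(2^{n(1-\alpha)})$, so almost sure Hölder continuity requires $\alpha\le H$. ∎

### A.4 Proof of Theorem 3

Write $\Delta_h^qf(t)=\sum_{j=0}^q(-1)^{q-j}\binom qjf(t+jh)$. A function in $\mathcal W^q$ has a Taylor expansion of order $q$ at almost every point. By Fubini's theorem, we may fix $t<1$ such that the law of $X(t)$ is not singular and
$$\Delta_h^qX(t)=O_p(h^q)\qquad\text{as }h\downarrow0.\tag{4}$$

The monotone function $g(t,\cdot)$ is differentiable almost everywhere. Its derivative is positive on a set of positive measure. Otherwise $Z(t)$ would almost surely lie in the set where the derivative vanishes. The image of that set is Lebesgue null, so $X(t)$ would be singular.

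**A bound on the prediction error.** Let $v_h$ be the conditional standard deviation of $Z(t)$ given $Z(t+h),\dots,Z(t+qh)$. Then $v_h\le\sigma(h)\to0$. We claim that
$$v_h=O(h^q).\tag{5}$$

It suffices to consider $h$ with $v_h>0$. Let $\zeta$ be the prediction residual divided by $v_h$, and put $f(s)=\mathbb E\{\zeta Z(s)\}$. Then $f(t)=v_h$ and $f(t+jh)=0$ for $j=1,\dots,q$. The law of $Z+f$ has density $e^{\zeta-1/2}$ with respect to the law of $Z$. By Cauchy–Schwarz,
$$\mathbb P(Z+f\in A)\le\{e\,\mathbb P(Z\in A)\}^{1/2}$$
for every measurable set $A$ of paths. Thus (4) also holds for $g(\cdot,Z+f)$.

The two outputs agree at $t+h,\dots,t+qh$. Subtracting their differences gives
$$g(t,Z(t)+v_h)-g(t,Z(t))=O_p(h^q).$$
The left side divided by $v_h$ converges almost surely to $\partial_zg(t,Z(t))$, which is positive with positive probability. This proves (5).

**From prediction to spectral moments.** Let $\mu$ be the spectral measure of $Z$. It suffices to prove $\int\omega^{2q}\,\mathrm d\mu<\infty$, so we may assume that $\mu$ has unbounded support. There is a polynomial $P_h$ of degree at most $q$ with
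$$P_h(0)=1,\qquad v_h^2=\int|P_h(e^{\mathrm i\omega h})|^2\,\mathrm d\mu(\omega).$$
Expand it as
$$h^{-q}P_h(x)=\sum_{j=0}^qa_j(h)\Big(\frac{x-1}h\Big)^j.$$
Setting $x=0$ gives
$$\sum_{j=0}^q(-1)^ja_j(h)h^{q-j}=1.\tag{6}$$
In particular, $A_h=\max_j|a_j(h)|\ge1/(q+1)$.

Along some sequence $h\downarrow0$, the ratios $a_j(h)/A_h$ converge to the coefficients of a nonzero polynomial $B$, and $A_h$ converges in $(0,\infty]$. Fatou's lemma and (5) give
$$0<\int|B(\mathrm i\omega)|^2\,\mathrm d\mu(\omega)\le C\lim A_h^{-2}<\infty.$$
The first inequality holds because $\mu$ has infinite support. Hence $A_h$ is bounded along the sequence, and (6) gives $|a_q(h)|\to1$. So $B$ has degree exactly $q$, and $\int\omega^{2q}\,\mathrm d\mu<\infty$. ∎

### A.5 Proof of Proposition 2

The assumption says that $t\mapsto X(t)$ belongs to the Hilbert-valued Sobolev space $\mathcal W^q(\mathcal S;L^2(\Omega))$. This space is preserved by orthogonal projection onto the closed linear span of the variables $Z(s)$.

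By Gaussian regression, the projection of $X(t)$ is $a(t)Z(t)$, where $a(t)=\mathbb E\{Z(t)g(t,Z(t))\}$. Strict monotonicity gives $a(t)>0$. Since $q\ge1$, products of $\mathcal W^q$ functions remain in $\mathcal W^q$, and so
$$a^2=\langle aZ,aZ\rangle_{L^2(\Omega)}\in\mathcal W^q.$$
This function is continuous and positive on a compact interval. Hence $1/a\in\mathcal W^q$, and $Z=a^{-1}(aZ)\in\mathcal W^q(\mathcal S;L^2(\Omega))$. ∎

### A.6 Additional Lemmas

**Lemma S1.** *A process whose paths are almost surely continuous and of bounded variation is permeable.*

*Proof.* Fix $J$ and $\eta$. By conditioning on an event of probability close to one, we may assume that $\operatorname{TV}(Z;\mathcal S)\le M$. Put $\mathcal N_I(y)=\#\{t\in I:Z(t)=y\}$. The indicatrix theorem of Banach (1925) states that, for a continuous path,
$$\int\mathcal N_I(y)\,\mathrm dy=\operatorname{TV}(Z;I).$$

Fix $[a,a+2b]\subset J$. Call a random screen *admissible* if:

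- it is independent of $Z$, and its intervals $I_i$ are deterministic;
- each height $y_i$ has a density bounded by $1/b$;
- all heights lie in $[a,a+2b-\delta]$ for some deterministic $\delta>0$.

A single segment at a uniform height in $[a,a+b]$ is admissible. For any admissible screen, $\mathcal N=\sum_i\mathcal N_{I_i}(y_i)$ satisfies $\mathbb E\mathcal N\le M/b$. Let $p^*$ be the supremum of $\mathbb P(\mathcal N=0)$ over admissible screens.

Given such a screen and $0<w<\delta$, split each $I_i$ into short intervals $I'$. Give $I'$ the height $y_i+wU_{I'}$, where the $U_{I'}$ are independent and uniform on $[0,1]$. The new screen is admissible. Given $Z$ and the old heights, its segments are met independently, with probabilities
$$p_{I'}\le\min\Big\{\frac{\operatorname{osc}(Z;I')}w,\ \frac1w\int_{y_i}^{y_i+w}\mathcal N_{I'}(y)\,\mathrm dy\Big\}.$$
As the mesh tends to zero, $\max p_{I'}\to0$. Therefore
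$$\liminf\prod_{I'}(1-p_{I'})\ge\exp\Big\{-\sum_i\frac1w\int_{y_i}^{y_i+w}\mathcal N_{I_i}(y)\,\mathrm dy\Big\}.$$
Each $y_i$ has a density and is independent of $Z$. By Lebesgue's differentiation theorem, the right side tends almost surely to $e^{-\mathcal N}$ as $w\downarrow0$. Fatou's lemma now gives
$$p^*\ge\mathbb Ee^{-\mathcal N}\qquad\text{for every admissible screen.}\tag{7}$$

Suppose that every admissible screen has $\mathbb P(\mathcal N\ge1)\ge\eta$. With $K=2M/(b\eta)$, Markov's inequality gives $\mathbb P(1\le\mathcal N\le K)\ge\eta/2$. Then (7) yields
$$p^*\ge\mathbb P(\mathcal N=0)+e^{-K}\eta/2$$
for every admissible screen, contradicting the definition of $p^*$. Some admissible screen is thus met with probability less than $\eta$. By Fubini's theorem, so is one of its realizations. ∎

**Lemma S2.** *Let $Z$ be permeable and let $J$ be a nondegenerate compact interval. There is a continuous function $S:\mathcal S\times\mathbb R\to[0,1]$, nondecreasing in $z$, equal to $0$ for $z\le\min J$ and to $1$ for $z\ge\max J$, such that $S(\cdot,Z)\in C^\infty(\mathcal S)$ almost surely.*

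*Proof.* For a compact interval $B$, let $R_B$ be the function that is $0$ below $B$, linear on $B$, and $1$ above $B$. We construct finite sums and compact sets
$$S_n(t,z)=\sum_im_i(t)R_{B_i}(z),\qquad K_n=\bigcup_i\operatorname{supp}(m_i)\times B_i.$$
Here the $m_i$ form a smooth nonnegative partition of unity on $\mathcal S$, and $B_i\subset J$. Start with $S_0=R_J$.

Given $S_n$, split each $B_i$ into $2^n$ equal intervals $B_{il}$. Take a screen in the interior of $B_{il}$ that is met with very small probability, and thicken its segments to rectangles. The time intervals of the rectangles form a cover of $\mathcal S$ with overlaps. We thus obtain a smooth partition of unity $(\chi_{ilk})_k$ and compact intervals $B_{ilk}\subset B_{il}$ for which
$$\bigcup_k\operatorname{supp}(\chi_{ilk})\times B_{ilk}$$
is met with probability as small as we wish. Set
$$S_{n+1}(t,z)=\sum_{i,l,k}2^{-n}m_i(t)\chi_{ilk}(t)R_{B_{ilk}}(z).$$
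Choose the screens so that $Z$ meets $K_{n+1}$ with probability at most $2^{-n}$.

We have $R_{B_i}=2^{-n}\sum_lR_{B_{il}}$. Moreover, $\sum_k\chi_{ilk}(t)R_{B_{ilk}}(z)=R_{B_{il}}(z)$ whenever $z$ is outside the interior of $B_{il}$. It follows that
$$|S_{n+1}-S_n|\le2^{-n},\qquad S_{n+1}=S_n\text{ outside }K_n,\qquad K_{n+1}\subset K_n.$$
Thus $S_n$ converges uniformly to a function $S$ with the required continuity, monotonicity and boundary values. Also $S=S_n$ outside $K_n$.

Almost surely, $Z$ misses $K_n$ for some $n$. For that $n$,
$$S(t,Z(t))=\sum_im_i(t)R_{B_i}(Z(t))\qquad\text{for all }t.$$
Fix $i$ and $t$. Either $t\notin\operatorname{supp}(m_i)$, so $m_i$ vanishes near $t$, or $Z(t)\notin B_i$, so $R_{B_i}(Z(\cdot))$ is constant near $t$. Each summand is therefore $C^\infty$. ∎

**Lemma S3.** *Suppose that $r_0\ge1$ and (1) holds. There is $c>0$ such that, for every $N$, some symmetric step law on $\mathbb R$ has the following property. If $0\le m\le N$ and $\ell$ is an integer with $2^{N-m-1}<\ell\le2^{N-m}$, then the law of the sum of $\ell$ independent steps dominates the measure*
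$$c\,r_m^{-1}(1+|x|/r_m)^{-3}\,\mathrm dx\qquad\text{on }[-1/2,1/2].$$

*Proof.* Put $p_n=\kappa2^{n-N}$ for $0\le n\le N$, where $\kappa\le1/4$ is a small constant. With probability $p_n$, a step has *level* $n$ and is uniform on $[-r_n,r_n]$. With the remaining probability it is zero.

Fix $n\le m$, so that $\ell p_n\le\kappa$. Consider the event that exactly one of the $\ell$ steps has level $n$ and none has a smaller level. Since $\sum_{l\le n}p_l\le2p_n$, this event has probability at least
$$\ell p_n(1-2\ell p_n)\ge\ell p_n/2.$$
Condition on the event and on the position of that step. The other steps are independent and centered. By (1), their sum has variance at most
$$2\ell\sum_{l>n}p_lr_l^2\lesssim\ell p_nr_n^2\le\kappa r_n^2.$$
For small $\kappa$, Chebyshev's inequality puts this sum in $[-r_n/2,r_n/2]$ with probability at least $1/2$. The law of the total therefore dominates the density
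$$\frac{\ell p_n}{8r_n}\gtrsim\frac{2^{n-m}}{r_n}\qquad\text{on }[-r_n/2,r_n/2].\tag{8}$$

Given $|x|\le1/2$, take the largest $n\le m$ with $r_n\ge2|x|$. It exists because $r_0\ge1$. If $n=m$, then (8) gives the claim. Otherwise $r_n\lesssim r_{n+1}<2|x|$. Writing $\Lambda=1+|x|/r_m$, we get $r_n\lesssim\Lambda r_m$, and (1) gives $2^{m-n}\lesssim\Lambda^{4/3}$. The density in (8) is then $\gtrsim r_m^{-1}\Lambda^{-7/3}\ge r_m^{-1}\Lambda^{-3}$. ∎
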